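\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newproof{pf}{Proof}
\newcommand{\bD}{\mathbf D}
\newcommand{\D}{\mathcal D}

\begin{document}
\begin{frontmatter}

\title{Saturation of the Orthogonal Greedy Algorithm with Szeg\"o Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among the matching pursuit methods in the Hardy space, one-step comparisons place the orthogonal greedy algorithm (OGA) above the greedy algorithm (GA) and below pre-orthogonal adaptive Fourier decomposition (POAFD). We study what remains of this order after many steps. Let $f$ be holomorphic on the closed unit disc. We prove that OGA with the Szeg\"o dictionary either recovers $f$ in finitely many steps, or has an $n$-step error that eventually exceeds $n^{-s}$, for every $s>1+\sqrt2$. The first case can occur only for finite combinations of well separated Szeg\"o kernels. Thus OGA converges only algebraically on every non-constant polynomial, where POAFD converges geometrically. The same alternative holds, with another exponent, for weak selections and for multiple kernels of bounded order. It fails for the complete Szeg\"o dictionary. We also construct signals, holomorphic on the closed disc, on which GA with the Szeg\"o dictionary converges geometrically with arbitrarily small ratio while OGA obeys the algebraic lower bound. The best exponent in that bound lies between $1/2$ and $1+\sqrt2$; we do not determine it.
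\end{abstract}

\begin{keyword}
orthogonal greedy algorithm \sep saturation \sep Szeg\"o dictionary \sep multiple kernels \sep pre-orthogonal adaptive Fourier decomposition \sep separated sequence
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{s1}

A matching pursuit algorithm builds a sparse representation by taking one dictionary element at a time. The greedy algorithm (GA) and the orthogonal greedy algorithm (OGA) are available in any Hilbert space \cite{MZ,DT}. For the Hardy space, Qian and Wang introduced adaptive Fourier decomposition (AFD) \cite{QW}, which led to the pre-orthogonal algorithm POAFD \cite{Q2D}. Lin and Qian \cite{LQ} compared these methods over the Szeg\"o dictionary and its completion by multiple kernels. We work in their setting.

Let $H^2$ be the Hardy space of the unit disc $\bD$, with norm $\|\cdot\|$. The multiple Szeg\"o kernels and their normalizations are
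\[
k_{m,a}(z)=\frac{m!\,z^m}{(1-\bar az)^{m+1}},\qquad e_{m,a}=\frac{k_{m,a}}{\|k_{m,a}\|},\qquad m\ge0,\ a\in\bD .
\]
They satisfy $\langle g,k_{m,a}\rangle=g^{(m)}(a)$, so they are linearly independent by Hermite interpolation. Write $k_a=k_{0,a}$, $e_a=e_{0,a}$ and
\[
\D_M=\{e_{m,a}:\ m\le M,\ a\in\bD\}.
\]
Thus $\D_0$ is the Szeg\"o dictionary, and $\tilde\D=\bigcup_M\D_M$ is the complete Szeg\"o dictionary. We put
\[
\tau_a(z)=\frac{z-a}{1-\bar az},\qquad \rho(a,b)=|\tau_a(b)|,
\]
and recall that $|\langle e_a,e_b\rangle|^2=1-\rho(a,b)^2$. A function is \emph{holomorphic on $\overline\bD$} if it is holomorphic in some disc $|z|<R$ with $R>1$.

Remainders will be indexed by the number of steps performed, so that $g_0=h_0=f$. At step $n$, GA selects a dictionary element $e$ maximizing $|\langle g_{n-1},e\rangle|$ and sets $g_n=g_{n-1}-\langle g_{n-1},e\rangle e$. OGA with weakness parameter $t\in(0,1]$ selects $(m_n,a_n)$ such that
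\begin{equation}\label{select}
|\langle h_{n-1},e_{m_n,a_n}\rangle|\ge t\sup_{e}|\langle h_{n-1},e\rangle|,
\end{equation}
the supremum being over the dictionary in use. It then sets
\[
h_n=f-{\rm Proj}_{V_n}f,\qquad V_n={\rm span}\{k_{m_j,a_j}:j\le n\}.
\]
We call the $a_j$ the \emph{nodes}, and say that OGA \emph{terminates} if some $h_n$ is zero. Unless $t$ is mentioned, $t=1$. Our statements hold for every admissible choice of the selections.

Lin and Qian prove the order
\[
{\rm POAFD}\ge{\rm OGA}\ge{\rm GA}
\]
\cite[Theorem 4]{LQ}, in the sense of comparing errors at the first step where they can differ. They note that this criterion need not govern the later steps, and in their experiments the differences are small. The rate they record for OGA is $O(n^{-1/2})$, for absolutely summable combinations of dictionary elements. For the Laguerre expansion, which is not adaptive, they obtain $O(n^{-\sigma})$ on the Hardy--Sobolev space of any order $\sigma$ \cite[Theorem 8]{LQ}. This contrast suggests the following.

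\medskip
\noindent{\bf The Saturation Question:} How far can smoothness of the signal improve the rate $n^{-1/2}$ of OGA, and does the above order extend to rates of convergence?
\medskip

We show that the possible improvement is bounded, signal by signal. If $f$ is holomorphic on $\overline\bD$ and OGA with $\D_0$ does not terminate, then
\begin{equation}\label{window}
c\,n^{-s}\le\|h_n\|\le C\,n^{-1/2}\qquad\text{for every } s>1+\sqrt2,
\end{equation}
with positive constants independent of $n$. The upper bound is classical, and the lower bound is our main result. It applies already to $f(z)=z$. On all these signals POAFD is faster than every power of $n$, so the first inequality of the order becomes a superpolynomial gap. The second can be reversed: there are signals satisfying (\ref{window}) on which GA converges geometrically.

The closest earlier results concern dictionaries built for the purpose. DeVore and Temlyakov \cite{DT} proved the $n^{-1/2}$ bound for OGA, and gave a dictionary and a two-term signal on which GA is no faster than $n^{-1/2}$. Burusheva and Temlyakov \cite{BT} have a two-term example of this kind for OGA. Siegel and Xu \cite{SX} showed by another constructed dictionary that their entropy bound for OGA is sharp. Dereventsov \cite{Der} showed that, for a suitable dictionary, OGA can be much slower than GA on an individual element. The estimates for OGA and POAFD in \cite{Q2D,GQTC}, and those for greedy kernel interpolation in \cite{SWH}, do not restrict how fast OGA may be on a given smooth signal in $H^2$. Here the dictionary is prescribed, and the lower bound covers every non-terminating signal holomorphic on $\overline\bD$. We know of no earlier bound of this kind for Szeg\"o kernels.

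The paper is arranged as follows. In \S\ref{s2} we show that the nodes of OGA are separated and estimate their Blaschke products. In \S\ref{s3} we prove the lower bound, with an exponent depending on $M$ and $t$, for every $\D_M$. In \S\ref{s4} we treat signals that continue across only an arc of the circle. In \S\ref{s5} we compare OGA with POAFD and GA. In \S\ref{s6} we show that the lower bound fails for the complete dictionary. Conclusions are in \S\ref{s7}.

\section{Separation of the Nodes Selected by OGA}\label{s2}

The remainder of OGA with $\D_0$ vanishes at all previous nodes, and this keeps the next node away from them. The first lemma makes this precise. For $\alpha=1$ and $t=1$ it gives the classical radius $1/\sqrt3$ from the theory of Bloch functions; see \cite{Bonk}.

For $\alpha>0$, the function $\phi(r)=r(1-r^2)^\alpha$ increases strictly on $[0,r_\alpha]$, where $r_\alpha=(2\alpha+1)^{-1/2}$. For $0<t\le1$ define $\delta(\alpha,t)\in(0,r_\alpha]$ by
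\[
\phi(\delta(\alpha,t))=t\,\phi(r_\alpha).
\]
In particular, $\delta(\frac12,1)=1/\sqrt2$.

\begin{lem}\label{sep}
Let $G$ be holomorphic in $\bD$, with $G(a)\ne0$ and $G(b)=0$. If
\[
(1-|a|^2)^\alpha|G(a)|\ge t\,(1-|z|^2)^\alpha|G(z)|\qquad\text{for all } z\in\bD,
\]
then $\rho(a,b)\ge\delta(\alpha,t)$.
\end{lem}

\begin{pf}
An automorphism $\varphi$ of $\bD$ preserves $\rho$ and satisfies $(1-|z|^2)|\varphi'(z)|=1-|\varphi(z)|^2$. Replacing $G$ by $(G\circ\varphi)(\varphi')^\alpha$, we may assume $b=0$. We may also assume $|a|<r_\alpha$. By the maximum principle there is $z$ with $|z|=r_\alpha$ and $|G(z)/z|\ge|G(a)/a|>0$. The hypothesis at this $z$ gives $\phi(|a|)\ge t\phi(r_\alpha)$. \qed
\end{pf}

A separated set can make a Blaschke product only polynomially small. We prove this by averaging over disjoint hyperbolic discs, a standard device in the study of densities in the disc (compare \cite{Seip}). For $0<\delta<1$ put
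\[
\Gamma(\delta)=\frac{\sqrt{1-\delta^2}}{1-\sqrt{1-\delta^2}},\qquad\text{so that}\quad\Gamma(1/\sqrt2)=1+\sqrt2 .
\]

\begin{lem}\label{blaschke}
Let $Z\subset\bD$ satisfy $\rho(a,b)\ge\delta$ for all distinct $a,b\in Z$, and let $K\subset\bD\setminus Z$ be compact. There is $c>0$ such that, for all $n\ge1$ and all $Z'\subset Z$ with at most $n$ points,
\[
\prod_{a\in Z'}\rho(z,a)\ge c\,n^{-\Gamma(\delta)},\qquad z\in K.
\]
\end{lem}

\begin{pf}
Write $\Gamma=\Gamma(\delta)$, and define $\sigma\in(0,1)$ by $2\sigma/(1+\sigma^2)=\delta$. By the hyperbolic triangle inequality, the discs $\Delta_a=\{w:\rho(w,a)<\sigma\}$, $a\in Z$, are disjoint. The M\"obius invariant measure
\[
d\mu(w)=\frac{dA(w)}{\pi(1-|w|^2)^2}
\]
gives mass $r^2/(1-r^2)$ to a disc of $\rho$-radius $r$. Since $\sqrt{1-\delta^2}=(1-\sigma^2)/(1+\sigma^2)$, we have $\mu(\Delta_a)=1/(2\Gamma)$.

Only finitely many of the closed discs $\overline{\Delta}_a$ meet $K$. Their centres contribute a factor that is bounded below on $K$, so we may remove them from $Z'$. For the remaining $a$ and for $z\in K$, the function $w\mapsto\log(1/\rho(z,w))$ is harmonic on $\Delta_a$. Moving $a$ to the origin shows that its $\mu$-average over $\Delta_a$ is its value at $a$. Hence
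\[
\sum_{a\in Z'}\log\frac1{\rho(z,a)}=2\Gamma\int_E\log\frac1{\rho(z,w)}\,d\mu(w),\qquad E=\bigcup_{a\in Z'}\Delta_a .
\]
Here $\mu(E)\le L:=n/(2\Gamma)$. The integrand is positive and decreases with $\rho(z,w)$, so the integral is at most that over the disc of measure $L$ centred at $z$. With $v=\rho^2/(1-\rho^2)$, the sum is therefore at most
\[
\Gamma\int_0^L\log\Big(1+\frac1v\Big)dv=\Gamma\log(1+L)+\Gamma L\log\Big(1+\frac1L\Big)\le\Gamma\log n+C. \qquad\qed
\]
\end{pf}

Define
\[
\delta_m=\delta\big(m+\tfrac12,\,2^{-m}t\big),\qquad \gamma(M,t)=\sum_{m=0}^M(m+1)\Gamma(\delta_m).
\]
For $t=1$ we have $\delta_0=1/\sqrt2$ and $\gamma(0,1)=1+\sqrt2$.

\begin{prop}\label{nodes}
Apply OGA with dictionary $\D_M$ and weakness parameter $t$ to any $f\in H^2$.
\begin{enumerate}
\item[(i)] If $j\ne n$ and $m_j=m_n=m$, then $\rho(a_j,a_n)\ge\delta_m$.
\item[(ii)] If OGA does not terminate, then $|a_j|\to1$, and on every compact $K\subset\bD$ containing no node,
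\begin{equation}\label{product}
\prod_{j\le n}\rho(z,a_j)^{m_j+1}\ge c_K\,n^{-\gamma(M,t)},\qquad n\ge1,
\end{equation}
for some $c_K>0$.
\end{enumerate}
\end{prop}

\begin{pf}
The substitution $w=\tau_a(z)$ on the unit circle gives
\[
(1-|a|^2)^{m+1/2}\|k_{m,a}\|=m!\,\|(1+\bar aw)^m\|\in[\,m!,\ 2^mm!\,].
\]
Let $j<n$, $m_j=m_n=m$ and $G=h_{n-1}^{(m)}$. Since $h_{n-1}\perp k_{m,a_j}$, we have $G(a_j)=0$. Since $h_{n-1}\neq0$, the supremum in (\ref{select}) is positive, so $G(a_n)\ne0$. By (\ref{select}) and the norm estimate, Lemma \ref{sep} applies with $a=a_n$, $\alpha=m+\frac12$ and parameter $2^{-m}t$. This proves (i).

By (i), a compact subset of $\bD$ contains $a_j$ for only finitely many $j$. Applying Lemma \ref{blaschke} to the nodes of each order separately gives (\ref{product}). \qed
\end{pf}

\section{Saturation for Signals Holomorphic on the Closed Disc}\label{s3}

To pass from (\ref{product}) to the error, we construct a function of polynomially bounded norm that is orthogonal to $V_n$ and whose inner product with $f$ is close to $1$. For $g=\sum_{l\ge0}c_lz^l$ write $T_Ng=\sum_{l\ge N}c_lz^l$.

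\begin{thm}\label{main}
Let $f$ be holomorphic on $\overline\bD$. Apply OGA with dictionary $\D_M$, $M<\infty$, and weakness parameter $t\in(0,1]$. Then either the algorithm terminates, or
\[
\lim_{n\to\infty}n^s\|h_n\|=\infty\qquad\text{for every } s>\gamma(M,t).
\]
For the Szeg\"o dictionary and $t=1$ the condition on $s$ is $s>1+\sqrt2$. In that case termination is possible only if $f$ is a finite combination of kernels $k_b$ whose parameters are at mutual $\rho$-distance at least $1/\sqrt2$.
\end{thm}

\begin{pf}
The last assertion follows from Proposition \ref{nodes}(i). Suppose that OGA does not terminate, and let $s>\gamma=\gamma(M,t)$. There is $\vartheta\in(0,1)$ with $\|T_Nf\|\le C\vartheta^N$. Choose $r\in(0,1)$, with no node on $|z|=r$, so close to $1$ that
\[
s':=\gamma+s\,\frac{\log r}{\log\vartheta}<s .
\]
Below, the constants are independent of $n$ and $N$.

The set $J=\{j:|a_j|<r\}$ is finite. Since OGA does not terminate, $f$ is not in the span of the $k_{m_j,a_j}$, $j\in J$. Polynomials are dense in $H^2$. So, on the space of polynomials, the functional $\langle\cdot,f\rangle$ is not a linear combination of the functionals $\langle\cdot,k_{m_j,a_j}\rangle$, $j\in J$. We can therefore fix a polynomial $p$ with
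\begin{equation}\label{p}
\langle p,f\rangle=1,\qquad p^{(m_j)}(a_j)=0\quad(j\in J).
\end{equation}

For $n\ge1$ and $N>\deg p$, put
\[
\Theta_n=\prod_{j\le n,\ j\notin J}\tau_{a_j}^{\,m_j+1},\qquad Q(z)=z^N\prod_{j\in J}(z-a_j)^{m_j+1}.
\]
The function $\Theta_n$ has no zero in $|z|\le r$, and $|\Theta_n|\ge cn^{-\gamma}$ on $|z|=r$ by (\ref{product}). Let $v$ be the polynomial of degree less than $\deg Q$ that interpolates $p/\Theta_n$ at the zeros of $Q$, with multiplicities. Hermite's formula reads
\[
v(z)=\frac1{2\pi i}\int_{|w|=r}\Big(1-\frac{Q(z)}{Q(w)}\Big)\frac{p(w)}{\Theta_n(w)}\,\frac{dw}{w-z},\qquad z\in\mathbf C .
\]
For $|z|=1$ and $|w|=r$ we have $|Q(z)/Q(w)|\le Cr^{-N}$. Hence $g=\Theta_nv$ satisfies
\begin{equation}\label{gnorm}
\|g\|=\|v\|\le C\,r^{-N}n^{\gamma}.
\end{equation}

The difference $g-p=\Theta_n(v-p/\Theta_n)$ vanishes at the zeros of $Q$, with multiplicities. This has two consequences.

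First, $g^{(m_j)}(a_j)=0$ for $j\in J$, by (\ref{p}). The factor $\Theta_n$ gives the same for $j\le n$, $j\notin J$. So $g\perp V_n$, and $\langle g,f\rangle=\langle g,h_n\rangle$.

Second, $g-p$ is divisible by $z^N$. As $N>\deg p$, this means $g=p+T_Ng$, and so $\langle g,f\rangle=1+\langle g,T_Nf\rangle$.

Together these give $1\le\|g\|\,(\|h_n\|+\|T_Nf\|)$. By (\ref{gnorm}),
\[
\|h_n\|\ge c\,r^Nn^{-\gamma}-C\vartheta^N .
\]
For large $n$ take $N=\lceil s\log n/\log(1/\vartheta)\rceil$. Then $\|h_n\|\ge cr\,n^{-s'}-Cn^{-s}$, and the conclusion follows from $s'<s$. \qed
\end{pf}

\begin{remark}\label{upper}
If $f$ is holomorphic on $|z|\le R$, $R>1$, then Cauchy's formula gives
\[
f=\frac1{2\pi}\int_0^{2\pi}f(Re^{i\theta})\,k_{e^{i\theta}/R}\,d\theta .
\]
So $f$ is a multiple of an element of the closed absolutely convex hull of $\D_0$. On that hull OGA has error at most $n^{-1/2}$ \cite{DT}. This completes the proof of (\ref{window}).
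\end{remark}

\begin{example}
A non-constant polynomial is not a finite combination of Szeg\"o kernels. Neither is a rational function in $H^2$ with a multiple pole, such as the test signal $f_4$ of \cite{LQ}. For each of these signals, OGA with $\D_0$ has $\|h_n\|>n^{-5/2}$ for all large $n$. In particular, for $\sigma>1+\sqrt2$ it does not attain the Fourier--Laguerre rate $O(n^{-\sigma})$ on the Hardy--Sobolev space of order $\sigma$.
\end{example}

\section{Signals Holomorphic Across an Arc}\label{s4}

The same exponent restricts OGA on signals with singularities on the circle. Here the conclusion is weaker than in Theorem \ref{main}: it can exclude a rate $O(n^{-s})$, but it does not bound every $\|h_n\|$ from below. The proof is an overconvergence argument in the tradition of Walsh \cite{Walsh}.

\begin{thm}\label{arc}
Let $f\in H^2$ have a holomorphic continuation across some arc of the unit circle. Suppose that OGA with $\D_0$ satisfies $\|h_n\|=O(n^{-s})$ for some $s>1+\sqrt2$. Then the continuation extends to a single-valued meromorphic function on $1<|z|<\infty$, with at most simple poles.
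\end{thm}

\begin{pf}
The assertion is clear if OGA terminates, so assume that it does not. Put $\gamma=1+\sqrt2$, $S_n=f-h_n\in V_n$ and $B_n=\prod_{j\le n}\tau_{a_j}$.

Since $k_a/\tau_a=1/(z-a)$, for each $S\in V_n$ the quotient $S/B_n$ is holomorphic on $|z|\ge1$ and vanishes at infinity. Its $L^2$ norm on the circle is $\|S\|$. The Cauchy--Schwarz inequality, applied to its Laurent series, gives
\begin{equation}\label{outside}
|S(z)|\le\frac{\|S\|\,|B_n(z)|}{\sqrt{|z|^2-1}},\qquad |z|>1 .
\end{equation}
Let $\Omega$ be the domain $1<|z|<\infty$ with the discrete set of points $1/\bar a_j$ removed. By (\ref{product}),
\[
|B_n(z)|=|B_n(1/\bar z)|^{-1}=O(n^\gamma)
\]
locally uniformly in $\Omega$. As $\|S_{2n}-S_n\|\le\|h_n\|$, inequality (\ref{outside}) gives $S_{2n}-S_n=O(n^{\gamma-s})$ there. Thus $S_{2^l}$ converges locally uniformly in $\Omega$ to a holomorphic function $F$. The maximum principle, applied to $(1-\bar a_jz)S_{2^l}$ near $1/\bar a_j$, shows that $F$ has at most simple poles.

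It remains to identify $F$ with the continuation of $f$. Take a small open disc $D$, centred on the given arc, such that the continuation is holomorphic near $\overline D$. Put $U=D\setminus\overline\bD$ and $I=D\cap\partial\bD$. The function $u_n=(f-S_n)/B_n$ is holomorphic near $\overline U$, and $|u_n|=|h_n|$ on $I$. By (\ref{outside}),
\[
|u_n(\zeta)|\le\max_{\overline D}|f|+\frac{\|f\|}{\sqrt{|\zeta|^2-1}},\qquad\zeta\in\partial D,\ |\zeta|>1 .
\]
The logarithm of this bound is independent of $n$ and integrable with respect to arc length.

Let $\nu_z$ be harmonic measure for $U$ at $z$. It has bounded density with respect to arc length, because it is dominated on $I$ by harmonic measure for the exterior of $\bD$, and on $\partial D$ by harmonic measure for $D$. Subharmonicity, followed by Jensen's inequality on $I$, gives
\[
\log|u_n(z)|\le\int\log|u_n|\,d\nu_z\le\nu_z(I)\log\|h_n\|+C_z .
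\]
Hence $f(z)-S_n(z)=O(n^{\gamma-s\nu_z(I)})$ for each $z\in U\cap\Omega$. As $z$ tends to the centre of $D$, $\nu_z(I)\to1$. So $F=f$ on a non-empty open subset of $U$, and therefore throughout $U$. \qed
\end{pf}

\begin{example}
Let $f(z)=(1-z)^\beta$, where $\beta>-1/2$ is not an integer. A meromorphic extension $F$ as in Theorem \ref{arc} would satisfy $F'/F=\beta/(z-1)$. The winding number of $F$ along a large circle would then be $\beta$, which is impossible. So the error of OGA with $\D_0$ is not $O(n^{-s})$ for any $s>1+\sqrt2$, however large $\beta$ is.
\end{example}

\section{OGA Against POAFD and GA: Comparison of Rates}\label{s5}

Throughout this section the dictionary is $\D_0$.

\subsection{Pre-Orthogonal Adaptive Fourier Decomposition: POAFD}

With this dictionary POAFD coincides with AFD \cite{Q2D,GQTC}. Its error after $n$ steps is $\|f_n\|$, where $f_0=f$,
\[
f_{n+1}=\frac{f_n-\langle f_n,e_b\rangle e_b}{\tau_b},
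\]
and $b$ maximizes $|\langle f_n,e_b\rangle|$. The division removes the zero that the subtraction creates, and the selection is made from the quotient. The following elementary estimate is included only for comparison with Theorem \ref{main}.

\begin{prop}\label{afd}
If $f$ is holomorphic on $\overline\bD$, then $\|f_n\|=O(e^{-c\sqrt n})$ for some $c>0$. If $f$ is a polynomial, then $\|f_n\|=O(e^{-cn})$.
\end{prop}

\begin{pf}
The map $f_n\mapsto f_{n+1}$ is the adjoint of multiplication by $\tau_b$. It is a contraction commuting with the backward shift, so $\|T_Nf_n\|\le\|T_Nf\|$. For $N\ge2$, average $|\langle f_n,e_b\rangle|^2$ over the circle $|b|^2=1-1/N$. Since $(1-1/N)^{N-1}\ge1/3$,
\[
\|f_n\|^2-\|f_{n+1}\|^2=\max_b|\langle f_n,e_b\rangle|^2\ge\frac{\|f_n\|^2-\|T_Nf\|^2}{3N}.
\]
Iteration gives $\|f_n\|^2\le\|T_Nf\|^2+e^{-n/(3N)}\|f\|^2$. Take $N=\lceil\sqrt n\,\rceil+1$ in the first case, and a fixed $N>\deg f$ in the second. \qed
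\end{pf}

\subsection{Greedy Algorithm: GA}

GA does not preserve the zeros of its remainder, so it may return close to an earlier node. We use this to construct a signal that one step of GA merely rotates and scales. A maximal selection forces the next remainder to have a double zero at the selected point; for this property in AFD see \cite{QWQW}. The next lemma solves the two equations that express this double zero.

\begin{lem}\label{param}
Let $q\equiv1\pmod4$ be sufficiently large, and put $\theta=\pi/q$ and $\eta=2\theta^{q/2}$. There are $x\in(0,1)$, $|\omega|=1$ and $\lambda\in\bD$ such that the numbers $u_j=(1-x\omega^j)^{-1}$ satisfy
\[
\Sigma_1:=\sum_{j\ge1}\lambda^ju_j=0,\qquad\Sigma_2:=\sum_{j\ge1}\lambda^ju_j^2=0 .
\]
Moreover, with absolute implied constants,
\begin{equation}\label{sizes}
|\lambda|\asymp\theta,\quad |1+\omega|\asymp\theta,\quad 1-x\asymp\eta,\quad |u_1|\asymp1,\quad |u_2|\asymp\theta^{-1}.
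\end{equation}
\end{lem}

\begin{pf}
Put $\omega_0=-e^{i\theta}$ and $\lambda_0=-(1+\omega_0)=2i\sin(\theta/2)e^{i\theta/2}$. Since $(q+1)/2$ is prime to $q$, $\omega_0$ is a primitive $q$-th root of unity. Hence $|1-\omega_0^j|\ge2\sin\theta\ge\theta$ for $0<j<q$. On the closed bidisc
\[
W=\{(\xi,\zeta)\in\mathbf C^2:\ |\xi|\le\theta^{3/2},\ |\zeta-1|\le\tfrac12\}
\]
define
\[
\lambda=\lambda_0(1+\xi),\qquad x=e^{-\eta\,{\rm Re}\,\zeta},\qquad\omega=\omega_0\,e^{-i\eta\,({\rm Im}\,\zeta)/q}.
\]
All estimates below are uniform on $W$ as $q\to\infty$. Note that $\eta$ tends to zero faster than any power of $\theta$.

We have $x\omega^j=\omega_0^j+O(\eta)$ for $0<j<q$, and $x\omega^q=e^{-\eta\zeta}$. Therefore
\begin{align*}
u_j&=(1-\omega_0^j)^{-1}\big(1+O(\eta/\theta)\big)=O(1/\theta), && 0<j<q,\\
u_q&=(\eta\zeta)^{-1}\big(1+O(\eta)\big),\\
|u_j|&\le(1-x)^{-1}=O(1/\eta), && j\ge1 .
\end{align*}
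In particular, (\ref{sizes}) holds on $W$, and
\[
u_1=\tfrac12+O(\theta),\qquad u_3=O(1),\qquad\frac{\lambda u_2}{u_1}=-(1+\xi)+O(\eta/\theta).
\]
Since $i^q=i$ and $e^{iq\theta/2}=i$, we also have
\[
\lambda^q=-\big(2\sin(\theta/2)\big)^q(1+\xi)^q=-\frac{\eta^2}4\big(1+O(\theta^{1/2})\big).
\]

In $\Sigma_1/(\lambda u_1)$, the terms $j=1,2$ contribute $-\xi+O(\eta/\theta)$. The term $j=3$ is $O(\theta^2)$, and so is the sum over $4\le j<q$. The sum over $j\ge q$ is $O(\eta/\theta)$. Thus
\[
\frac{\Sigma_1}{\lambda u_1}=-\xi+O(\theta^2).
\]

In $\Sigma_2$, the term $j=2$ is $(\lambda u_2)^2=\frac14+O(\theta)$, and the term $j=q$ is $-1/(4\zeta^2)+O(\theta^{1/2})$. The term $j=1$, the sum over $3\le j<q$ and the sum over $j>q$ are each $O(\theta)$. Thus
\[
\frac{4\zeta^2}{\zeta+1}\,\Sigma_2=\zeta-1+O(\theta^{1/2}).
\]

The series converge uniformly on $W$, so the map
\[
(\xi,\zeta)\mapsto\Big(\xi+\frac{\Sigma_1}{\lambda u_1},\ \zeta-\frac{4\zeta^2}{\zeta+1}\Sigma_2\Big)=\big(O(\theta^2),\ 1+O(\theta^{1/2})\big)
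\]
is continuous. For large $q$ it sends $W$ into itself. By Brouwer's theorem it has a fixed point, and there $\Sigma_1=\Sigma_2=0$. \qed
\end{pf}

\begin{thm}\label{reverse}
For every $\varepsilon>0$ there are a number $\lambda$ with $0<|\lambda|<\varepsilon$ and a function $f$, holomorphic on $\overline\bD$, with the following properties for the Szeg\"o dictionary.
\begin{enumerate}
\item[(i)] Every selection of GA is unique, and $\|g_n\|=|\lambda|^n\|f\|$ for all $n$.
\item[(ii)] OGA satisfies $n^s\|h_n\|\to\infty$ for every $s>1+\sqrt2$.
\end{enumerate}
\end{thm}

\begin{pf}
Take the parameters of Lemma \ref{param} with $q$ large, so that in particular $|\lambda|<\min(\varepsilon,1/3)$. Put $a=\sqrt x$, $b_j=a\bar\omega^j$ and
\[
f=\sum_{j\ge0}\lambda^je_{b_j},\qquad e_{b_j}(z)=\frac{\sqrt{1-x}}{1-a\omega^jz}.
\]
This function is holomorphic in $|z|<1/a$. It satisfies $f=e_a+u$, where $u(z)=\lambda f(\omega z)$ and $\|u\|\le|\lambda|/(1-|\lambda|)<1/2$.

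(i) We have
\[
u(a)=\sqrt{1-x}\;\Sigma_1=0,\qquad u(a)+au'(a)=\sqrt{1-x}\;\Sigma_2=0 .
\]
So $u=\tau_a^2v$ with $\|v\|=\|u\|$, and $\langle f,e_a\rangle=1$. For $b\ne a$ and $\rho=\rho(a,b)$,
\[
|\langle f,e_b\rangle|\le\sqrt{1-\rho^2}+\rho^2\|u\|\le1-\rho^2\big(\tfrac12-\|u\|\big)<1 .
\]
Hence GA must select $a=b_0$, and $g_1(z)=\lambda f(\omega z)$. Rotations are unitary and preserve the dictionary. By induction, GA selects $b_0,b_1,b_2,\dots$ in turn, and $g_n(z)=\lambda^nf(\omega^nz)$.

(ii) By Theorem \ref{main} it suffices to show that OGA does not terminate. Suppose that it does. We show that its third node would have to be $b_2$, and then that it cannot be.

By dominated convergence,
\[
\lim_{r\to1^-}(1-r)f(r/\bar b_2)=\sqrt{1-x}\sum_{j\ge0:\ \omega^j=\omega^2}\lambda^j .
\]
Since $\omega\ne\pm1$ by (\ref{sizes}), the first term of this sum is $\lambda^2$. As $|\lambda|<1/3$, the sum is not zero. Now $f$ is a finite combination of the kernels at the nodes, and it is unbounded near $1/\bar b_2$. So $b_2$ is a node.

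By (i), the first node is $b_0$ and $h_1=g_1$. Hence the second node is $b_1$. The space $V_2$ has the orthonormal basis $e_{b_1}$, $\psi=\tau_{b_1}e_{b_0}$. Since $f-g_2\in V_2$ and $g_2\perp e_{b_1}$,
\[
h_2=g_2-\kappa\psi
\]
for a constant $\kappa$. Take the inner product with $e_{b_0}$, which is orthogonal to both $h_2$ and $g_1=g_2+\lambda e_{b_1}$. This gives
\[
\kappa\,\tau_{b_1}(b_0)=-\lambda\langle e_{b_1},e_{b_0}\rangle .
\]
Here $|\langle e_{b_1},e_{b_0}\rangle|=(1-x)|u_1|\asymp\eta$, so $|\tau_{b_1}(b_0)|\asymp1$ and $|\kappa|\asymp\theta\eta$. In particular $\kappa\ne0$, and
\[
\|\lambda^{-2}h_2-e_{b_2}\|=O(\theta).
\]
The third node $a_3$ therefore satisfies $|\langle e_{b_2},e_{a_3}\rangle|\ge1-O(\theta)$. So $\rho(a_3,b_2)<1/\sqrt2$ for large $q$. As $b_2$ is a node, Proposition \ref{nodes}(i) forces $a_3=b_2$.

If $g\ne0$ and $(1-|z|^2)|g(z)|^2$ is maximal at $b_2$, then differentiation gives
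\[
(1-x)\,g'(b_2)=\bar b_2\,g(b_2).
\]
This linear condition holds for $g_2$ and for $h_2$, and hence for $\psi$. Since $\psi(b_2)\ne0$, we obtain
\[
\frac{\bar b_2}{1-x}=\frac{\psi'(b_2)}{\psi(b_2)}=\frac1{b_2-b_1}+\frac{\bar b_1}{1-\bar b_1b_2}+\frac{\bar b_0}{1-\bar b_0b_2}.
\]
By (\ref{sizes}), the left side has modulus $\asymp1/\eta$. The right side has modulus at most $(a|1-\omega|)^{-1}+|u_1|+|u_2|=O(1/\theta)$. For large $q$ this is a contradiction. \qed
\end{pf}

\begin{remark}
Theorem \ref{reverse} is consistent with \cite[Theorem 4]{LQ}. For this signal $\|h_2\|^2=\|g_2\|^2-|\kappa|^2$, so OGA is strictly ahead at the first step where the two errors differ. What fails is the extension of that comparison to rates.
\end{remark}

\section{OGA with the Complete Szeg\"o Dictionary}\label{s6}

Theorem \ref{main} allows multiple kernels of any bounded order. A combination of two Szeg\"o kernels shows that the bound on the order cannot be dropped.

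\begin{thm}\label{complete}
Let
\[
f(z)=\frac1{1-z^2/16}=\tfrac12\big(k_{1/4}(z)+k_{-1/4}(z)\big).
\]
\begin{enumerate}
\item[(i)] With the complete dictionary $\tilde\D$, both GA and OGA have error $16^{-n}\|f\|$ after $n$ steps.
\item[(ii)] With $\D_M$, for any finite $M$, OGA satisfies $n^s\|h_n\|\to\infty$ for every $s>\gamma(M,1)$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) We claim that, for every integer $p\ge0$, the unique maximizer of $|\langle z^pf,e\rangle|$ over $\tilde\D$ is $e_{p,0}=z^p$, where the value is $1$.

Let $(m,a)\ne(p,0)$, and let $w_j$ be the modulus of the $j$-th Taylor coefficient of $e_{m,a}$. Then $\sum_jw_j^2=1$ and
\[
|\langle z^pf,e_{m,a}\rangle|\le w_p+\sum_{l\ge1}16^{-l}w_{p+2l}.
\]
If $w_p\le\frac12$, this is at most $\frac12+\frac1{15}<1$. If $w_p>\frac12$, then $m\le p$ and $a\ne0$, so $d=(1-w_p^2)^{1/2}>0$. The ratios
\[
\frac{w_{j+1}}{w_j}=|a|\,\frac{j+1}{j+1-m},\qquad j\ge m,
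\]
do not increase with $j$, and the ratio at $j=p$ is at most $2d$. Hence $w_{p+2l}\le(4d^2)^l$, and
\[
|\langle z^pf,e_{m,a}\rangle|\le1-\frac{d^2}2+\sum_{l\ge1}\Big(\frac{d^2}4\Big)^l\le1-\frac{d^2}2+\frac{d^2}3<1 .
\]
This proves the claim. By induction both algorithms select $1,z^2,z^4,\dots$, and $g_n=h_n=16^{-n}z^{2n}f$.

(ii) By the claim, the first selection from $\D_M$ is $(0,0)$. By Proposition \ref{nodes}(i), every later node of order $0$ has modulus at least $1/\sqrt2$. So $e_{1/4}$ is never selected. The multiple kernels are linearly independent, so $f$ lies in no $V_n$, and Theorem \ref{main} applies. \qed
\end{pf}

\section{Conclusion}\label{s7}

Orthogonal projection forces the nodes of OGA apart, and separated nodes cannot reduce the error quickly. With the Szeg\"o dictionary, on every signal holomorphic on the closed disc, OGA either terminates or has an error that eventually exceeds $n^{-s}$ for each $s>1+\sqrt2$. POAFD is faster than every power of $n$ on all such signals, and GA is geometrically fast on some where OGA does not terminate. Multiple kernels of bounded order do not remove the obstruction. The complete dictionary does remove it for the signal of Theorem \ref{complete}, which supports the experimental finding of \cite{LQ} that the dictionary can matter more than the algorithm.

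Two questions remain open. The first is the exact saturation exponent for $\D_0$, which we have only placed in $[1/2,\,1+\sqrt2\,]$. The second is whether OGA with the complete dictionary is faster than every power of $n$ on all signals holomorphic on the closed disc.

\end{document}
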